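\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Analysis of the Triangle Algorithm for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\it Triangle Algorithm} of Kalantari, Lau and Zhang takes a real linear system $Ax=b$ of arbitrary rank. It computes either an $\varepsilon$-approximate solution, or an $\varepsilon$-approximate solution of the normal equation together with a lower bound on the least-squares residual. We give a short, self-contained proof of this theorem, based on one inequality for a step of the algorithm and one identity for the residual. The proof uses neither distance duality nor the complexity theory of convex hull membership, and it turns the lower bound into a two-sided estimate. One norm bound in the original statement is false as printed. We prove a corrected bound, which implies the printed one when $\varepsilon \leq \sigma_*\|b\|/2$, where $\sigma_*$ is the least positive singular value of $A$. The same step inequality also gives the iteration bounds for testing whether $b$ lies in a fixed ellipsoid.
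\end{abstract}

\section{Introduction}
An iterative method for a general linear system $Ax=b$ must allow for the possibility that there is no solution. In that case one would like it to approximate a least-squares solution and to certify that the least residual $\Delta$ is positive. Kalantari, Lau and Zhang \cite{KLZ} gave a geometric method of this kind. It applies Kalantari's {\it Triangle Algorithm} \cite{K15,K19} to test whether $b$ lies in the image under $A$ of a ball, and it enlarges the ball whenever the answer is negative. Their main result \cite[Theorem 5]{KLZ} has three parts, which concern (i) solvable systems, (ii) the normal equation, and (iii) a lower bound on $\Delta$.

The proof in \cite{KLZ} rests on the general theory in \cite{K15,K19}. It uses the distance duality theorem, the fact that a {\it witness} estimates the distance to a convex set within a factor of two, and a complexity theorem whose one-step estimate is proved in \cite{K19} by four cases of plane geometry. The later treatments by Kalantari \cite{K23} and by Lau and Kalantari \cite{LK} quote the same theory. Filippozzi, Gon\c{c}alves and Santos \cite{FGS} showed that, for finite point sets, the greedy Triangle Algorithm is the method of Frank and Wolfe \cite{FW} with a special stopping rule. From this viewpoint the complexity theorem has a short proof, see Beck and Teboulle \cite{BT} for the setting of linear systems. That analysis concerns a fixed convex set, so it replaces only one ingredient of the argument in \cite{KLZ}.

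In this article we prove the main theorem from elementary linear algebra. Let $e=b-Ax$ and $c=A^Te$, and let $x_*$ be the minimum-norm least-squares solution. The simplification comes from two observations. The first is the identity
\[
e^Tb=\Delta^2+c^Tx_*,
\]
valid for every $x$. When $\Delta=0$ it bounds the radius of the ball, and when $c$ is small it estimates $\Delta$. It thus replaces distance duality, the characterization of unsolvability in \cite{KLZ} with its corollary, and the factor-two estimate. The second is that $\|e\|^2+\eta\|x\|$ cannot increase while $\|c\|\geq\eta$, whatever the radius. Parts (ii) and (iii) then become a single statement, applied with two values of $\eta$. This also proves the norm bound in part (ii) for arbitrarily large radii, a point not addressed in \cite{KLZ}.

We change one conclusion of the original theorem. The norm bound printed in part (iii), apparently a misprint, fails for a $1\times1$ system. We prove a bound that holds in general and implies the printed one for all sufficiently small $\varepsilon$. Also, in part (iii) the algorithm must be allowed to go on enlarging the ball, as its description prescribes. Remark \ref{compare} gives the exact comparison.

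Several of our ingredients are known. The second form of the pivot test (\ref{test}) is in \cite[Lemma 2.2]{FGS}. Inequality (\ref{descent}) is the usual Frank--Wolfe estimate. The iteration bounds follow from it as in Dantzig \cite{Dan}, Gu\'elat and Marcotte \cite{GM}, Epelman and Freund \cite{EF}, and \cite{BT}. We include them so that \cite[Theorem 4]{KLZ} is covered as well, but our proof of the main theorem does not use them. Bounding $r\|c\|$ by $\|b\|^2$ at a witness, and $|c^Tx|$ by $2\|b\|\|c\|/\sigma_*$, are ideas from \cite{KLZ}. The role of the range of $A^T$ is emphasized in \cite{K23}. Charging the distance travelled to the decrease of the objective is a familiar device for gradient descent, see e.g.\ \cite{GBR}.

Section \ref{sec2} analyzes one step of the algorithm. Section \ref{sec3} proves the identity, the iteration bounds (Subsection \ref{sub1}), and the main theorem (Subsections \ref{sub2} and \ref{sub3}). Section \ref{sec4} gives two examples on the formulation of part (iii).

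\section{Triangle Algorithm over an Ellipsoid} \label{sec2}
Throughout, $A$ is a real $m\times n$ matrix, $b\in\mathbb{R}^m$ is nonzero, and $\varepsilon\in(0,1)$. We assume $A\neq0$, since otherwise both algorithms below stop at once at the least-squares solution $x=0$. Norms of vectors are Euclidean and $\|A\|$ is the operator norm. For $r>0$ let $C_{A,r}=\{Ax:\|x\|\leq r\}$. To a point $x$ with $\|x\|\leq r$ we associate
\begin{equation} \label{gap}
e=b-Ax,\qquad c=A^Te,\qquad g=\max_{y\in C_{A,r}}e^T(y-Ax)=r\|c\|-c^Tx\geq0.
\end{equation}
In the notation of \cite{KLZ}, $x=x'$, $b=p$, $Ax=p'$ and $e=p-p'$.

\begin{definition}
The {\it pivot test} at $x$ is
\begin{equation} \label{test}
2r\|c\|\geq\|b\|^2-\|Ax\|^2\quad\iff\quad 2g\geq\|e\|^2.
\end{equation}
The two forms agree because $\|b\|^2-\|Ax\|^2=\|e\|^2+2c^Tx$. If the test fails, $x$ is a {\it witness}. If it holds and $e\neq0$, then $g>0$ and $c\neq0$, and a {\it pivot step} replaces $x$ with
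\begin{equation} \label{step}
x_+=(1-\alpha)x+\alpha u,\qquad\text{where}\quad u=\frac{rc}{\|c\|},\quad d=A(u-x),\quad \alpha=\min\Big\{1,\frac{g}{\|d\|^2}\Big\}.
\end{equation}
\end{definition}

Here $e^Td=g$, so $d\neq0$. Clearly $\|x_+\|\leq r$. The point $Au$ is the pivot $v_r$ of \cite[Proposition 3]{KLZ}, whose factor $r$ is omitted in the pseudocode there.

\begin{prop} \label{onestep}
In a pivot step, the new residual $e_+=b-Ax_+$ satisfies
\begin{equation} \label{descent}
\|e\|^2-\|e_+\|^2\geq\frac{g^2}{8r^2\|A\|^2}\geq\frac{\|e\|^4}{32r^2\|A\|^2}.
\end{equation}
Moreover, if $0\leq\eta\leq\|c\|$, then
\begin{equation} \label{potential}
\|e_+\|^2+\eta\|x_+\|\leq\|e\|^2+\eta\|x\|.
\end{equation}
\end{prop}

\begin{proof}
Since $e_+=e-\alpha d$ and $\alpha\|d\|^2\leq g$,
\[
\|e\|^2-\|e_+\|^2=2\alpha g-\alpha^2\|d\|^2\geq\alpha g.
\]
By (\ref{test}), $g^2\leq\|e\|^2\|d\|^2\leq2g\|d\|^2$. Hence $\alpha\geq g/(2\|d\|^2)$, and (\ref{descent}) follows from $\|d\|\leq2r\|A\|$ and (\ref{test}). For (\ref{potential}), use $g\geq\|c\|(r-\|x\|)$ to get $\alpha g\geq\eta\alpha(r-\|x\|)\geq\eta(\|x_+\|-\|x\|)$.
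\end{proof}

\section{Analysis of Triangle Algorithm for Linear Systems} \label{sec3}
Let $x_*$ be the minimum-norm least-squares solution of $Ax=b$, let $e_*=b-Ax_*$, and let $\Delta=\|e_*\|$. Let $\sigma_*$ be the least positive singular value of $A$. We use three textbook facts: $A^Te_*=0$; the vector $x_*$ lies in the range of $A^T$; and $\|Az\|\geq\sigma_*\|z\|$ for every $z$ in that range.

\begin{prop} \label{ident}
For every $x$,
\begin{equation} \label{identity}
e^Tb=\|e\|^2+c^Tx=\Delta^2+c^Tx_*.
\end{equation}
If $x$ is a witness at radius $r$, then
\begin{equation} \label{witness}
r\|c\|<\tfrac12\|b\|^2\qquad\text{and}\qquad r\|c\|<e^Tb.
\end{equation}
\end{prop}

\begin{proof}
Multiply $b=e+Ax=e_*+Ax_*$ by $e^T$. Since $e-e_*$ lies in the range of $A$, we have $e^Te_*=\Delta^2$, which gives (\ref{identity}). At a witness, the failure of the first form of (\ref{test}) gives $2r\|c\|<\|b\|^2$. The failure of the second gives $r\|c\|=g+c^Tx<\|e\|^2+c^Tx=e^Tb$.
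\end{proof}

\subsection{Testing if $b$ Lies in $C_{A,r}$} \label{sub1}
Algorithm \ref{alg1} is the fixed-radius procedure of \cite{KLZ}. In both algorithms, $e$ and $c$ refer to the current $x$. An iteration consists of two matrix-vector products and some vector operations, so it costs $O(mn)$.

\begin{algorithm}[htb]
\caption{Fixed radius $r$ \cite{KLZ}} \label{alg1}
$x\gets0$\;
\While{$\|e\|>\varepsilon$ and $c\neq0$}{
\leIf{the test (\ref{test}) holds}{$x\gets x_+$}{stop}}
\end{algorithm}

\begin{theorem} \label{complexity} {\rm (Complexity Bounds)}
Let $R=r\|A\|$ and $\delta_r=\min\{\|b-y\|:y\in C_{A,r}\}$. Algorithm \ref{alg1} stops after at most $1+32R^2/\max\{\varepsilon,\delta_r\}^2$ pivot steps, either with $\|e\|\leq\varepsilon$ or at a witness. Moreover:

(i) If $C_{A,r}$ contains the ball of radius $\rho>0$ about $b$ within its affine hull, then the algorithm stops with $\|e\|\leq\varepsilon$. It takes at most $\lceil16(R/\rho)^2\ln(\|b\|/\varepsilon)\rceil$ pivot steps if $\|b\|>\varepsilon$, and none otherwise.

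(ii) At a witness, $\delta_r\leq\|e\|<2\delta_r$. In particular, $b\notin C_{A,r}$.
\end{theorem}

\begin{proof}
By (\ref{descent}), each step with $e_+\neq0$ raises $1/\|e\|^2$ by at least $1/(32R^2)$. So if the $k$-th step is followed by another, then $\max\{\varepsilon,\delta_r\}^2\leq\|e\|^2\leq32R^2/k$ between the two. This bounds the number of steps. A point with $c=0$ and $e\neq0$ has $g=0$, so it is a witness.

(i): The affine hull is the range of $A$, and it contains $b$ and $e$. Taking $y=b+\rho e/\|e\|$ in (\ref{gap}) gives $g\geq\|e\|^2+\rho\|e\|$. Thus the pivot test holds, and (\ref{descent}) gives $\|e_+\|^2\leq\exp(-\rho^2/(8R^2))\|e\|^2$. Initially $e=b$.

(ii): For $y\in C_{A,r}$ we have $\|e\|\|b-y\|\geq e^T(b-y)\geq\|e\|^2-g>\|e\|^2/2$. Also $Ax\in C_{A,r}$.
\end{proof}

This is \cite[Theorem 4]{KLZ} with explicit constants. There the logarithm is written $\ln(1/\varepsilon)$, with the dependence on the initial residual $\|b\|$ suppressed.

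\subsection{Testing Solvability of $Ax=b$} \label{sub2}
Algorithm \ref{alg2} responds to a witness by increasing the radius. Its iterates satisfy $\|x\|\leq r$ for the current $r$, and $\|e\|\leq\|b\|$ by (\ref{descent}). On an unsolvable system it may run forever, so we say that it {\it computes} $x$ if $x$ occurs as an iterate.

\begin{algorithm}[htb]
\caption{Increasing radius, starting from $r_0>0$ \cite{KLZ}} \label{alg2}
$x\gets0$, $r\gets r_0$\;
\While{$\|e\|>\varepsilon$ and $c\neq0$}{
\leIf{the test (\ref{test}) holds}{$x\gets x_+$}{$r\gets\max\{e^Tb/\|c\|,\,2r\}$}}
\end{algorithm}

\begin{prop} \label{reach}
(1) If Algorithm \ref{alg2} does not stop, it increases the radius infinitely often.

(2) For every $\eta>0$, it computes a point with $\|e\|\leq\varepsilon$ or $\|c\|\leq\eta$. The first such point has $\|x\|\leq\|b\|^2/\eta$, and until it is reached only radii below $\|b\|^2/(2\eta)$ are increased.
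\end{prop}

\begin{proof}
(1): By (\ref{descent}), each pivot step at radius $r$ lowers $\|e\|^2$ by at least $\varepsilon^4/(32r^2\|A\|^2)$. So there are only finitely many steps at each radius.

(2): As long as $\|e\|>\varepsilon$ and $\|c\|>\eta$, the algorithm continues, and by (\ref{witness}) it increases only radii below $\|b\|^2/(2\eta)$. Each increase at least doubles $r$, so by (1) this cannot last forever. Meanwhile, by (\ref{potential}), $\|e\|^2+\eta\|x\|$ never exceeds its initial value $\|b\|^2$.
\end{proof}

\subsection{Properties of Algorithm \ref{alg2}} \label{sub3}
As in \cite{KLZ}, put $r_\varepsilon=\|b\|^2/\varepsilon$ and $r'_\varepsilon=(\|b\|/\varepsilon)\max\{\|b\|,2/\sigma_*\}$.

\begin{theorem} \label{main}
For every initial radius $r_0>0$, the following hold for Algorithm \ref{alg2}.

(i) If $Ax=b$ is solvable, the algorithm stops at a point $x$ with
\begin{equation} \label{solved}
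\|Ax-b\|\leq\varepsilon.
\end{equation}
If it starts at or reaches a radius $r\geq\|x_*\|$, then $\|x\|\leq r$. If $b\notin C_{A,r_0}$, then $\|x\|\leq2\|x_*\|$.

(ii) The algorithm computes a point $x$ with $\|x\|\leq r_\varepsilon$ that satisfies (\ref{solved}) or
\[
\|A^TAx-A^Tb\|\leq\varepsilon.
\]
It does so before increasing any radius $r\geq r_\varepsilon/2$.

(iii) The algorithm computes a point $x$ with $\|x\|\leq2\|b\|/\sigma_*\leq r'_\varepsilon$ that satisfies (\ref{solved}) or
\begin{equation} \label{certificate}
\|A^TAx-A^Tb\|\leq\varepsilon,\qquad\big|e^Tb-\|e\|^2\big|\leq\varepsilon,\qquad\big|e^Tb-\Delta^2\big|\leq\varepsilon.
\end{equation}
It does so before increasing any radius $r\geq r'_\varepsilon\max\{1,\|b\|^2/2\}$. If (\ref{certificate}) holds and $e^Tb\geq2\varepsilon$, then $\Delta\geq\sqrt{\varepsilon}$, so $Ax=b$ is unsolvable.
\end{theorem}

\begin{proof}
Proof of (i): Here $\Delta=0$. Whenever a radius $r$ is increased, (\ref{witness}) and (\ref{identity}) give
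\[
r<\frac{e^Tb}{\|c\|}=\frac{c^Tx_*}{\|c\|}\leq\|x_*\|.
\]
So only radii below $\|x_*\|$ are increased, and the new radius is at most $2\|x_*\|$. This gives both norm bounds, since $b\notin C_{A,r_0}$ implies $r_0<\|x_*\|$. It also shows that there are finitely many increases, so the algorithm stops by Proposition \ref{reach}(1). If it stops with $c=0$, then $\|e\|=\Delta=0$ by (\ref{identity}). Thus (\ref{solved}) holds in either case.

Proof of (ii): Apply Proposition \ref{reach}(2) with $\eta=\varepsilon$.

Proof of (iii): Let $M=2\|b\|/\sigma_*$, so that $r'_\varepsilon=\max\{\|b\|^2,M\}/\varepsilon$. Let $z$ be $x_*$ or any iterate. Then $z$ lies in the range of $A^T$, by (\ref{step}) in the case of an iterate, and $\|b-Az\|\leq\|b\|$. Hence $\|z\|\leq\|Az\|/\sigma_*\leq M$. Now apply Proposition \ref{reach}(2) with $\eta=\varepsilon/\max\{1,M\}$, for which $\|b\|^2/(2\eta)\leq r'_\varepsilon\max\{1,\|b\|^2/2\}$. Unless (\ref{solved}) holds, each of $\|c\|$, $|c^Tx|$ and $|c^Tx_*|$ is at most $\varepsilon$. By (\ref{identity}), these are the three inequalities in (\ref{certificate}). The last of them gives the bound on $\Delta$.
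\end{proof}

\begin{remark} \label{compare}
Theorem \ref{main} compares with \cite[Theorem 5]{KLZ} as follows.

(1) Parts (ii) and (iii) are stated there for $r\geq r_\varepsilon$ and $r\geq r'_\varepsilon$, respectively. Both cases are included, because $r_0$ is arbitrary. The conclusions there about $\Delta$ are $4\Delta^2\geq e^Tb-\varepsilon$ and $\Delta\geq\sqrt{\varepsilon}/2$, which follow from ours.

(2) Part (iii) is printed there with $\|x\|\leq r_\varepsilon$, where $r'_\varepsilon$ was presumably intended. Our bound implies the printed one whenever $\varepsilon\leq\sigma_*\|b\|/2$. Example \ref{ex1} shows that the printed bound is false without some restriction.

(3) The argument given there for part (iii) takes $x$ to be a witness at a radius $r\geq r'_\varepsilon$. Two of the three original inequalities do hold at every such witness. Indeed, (\ref{witness}) gives $\|c\|<\varepsilon/2$. Also $\|x_*\|\leq\|b\|/\sigma_*\leq r/2$, so (\ref{identity}) and (\ref{witness}) give $e^Tb<\Delta^2+e^Tb/2$, that is, $e^Tb<2\Delta^2$. The middle inequality can fail, as Example \ref{ex2} shows. Thus Algorithm \ref{alg2} cannot in general be cut off at the first such witness.
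\end{remark}

\section{Examples} \label{sec4}
These examples justify Remark \ref{compare} and play no part in the proofs.

\begin{example} \label{ex1}
Let $m=n=1$, $A=1/8$, $b=1$ and $\varepsilon=1/2$. Then $r_\varepsilon=2$ and $\Delta=0$. Every $x$ with $|x|\leq2$ has $e\geq3/4$. So no such $x$ satisfies either (\ref{solved}) or $4\Delta^2\geq e^Tb-\varepsilon$.
\end{example}

\begin{example} \label{ex2}
Let $\varepsilon=1/2$ and
\[
A=\begin{pmatrix}1/2&-1/2\\0&1\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}2\\1\\t\end{pmatrix},
\]
with $t$ large. Then $\Delta=t$, so (\ref{solved}) never holds, and $r'_\varepsilon=2\|b\|^2$. Start with $r=r'_\varepsilon$. The first two iterates are $(0,0)$ and $(4,0)$, with $c=(1,0)$ and $c=(0,1)$. Both pass the pivot test and have $\|c\|>\varepsilon$. The third iterate is
\[
x=(4-4\alpha,\ \alpha r),\qquad\alpha=\frac{r}{5r^2/4+2r+4}.
\]
As $t\to\infty$ we have $x\to(4,4/5)$ and $c\to(1/5,0)$. After division by $\|b\|^2$, the two sides of the first form of (\ref{test}) tend to $4/5$ and $1$. So $x$ is a witness for large $t$, although $e^Tb-\|e\|^2=c^Tx\to4/5>\varepsilon$.
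\end{example}

\section*{Concluding Remarks}
The guarantees of the Triangle Algorithm for real linear systems, with the norm bound in part (iii) corrected, follow from the inequality $\|e\|^2-\|e_+\|^2\geq\alpha g$ and the identity (\ref{identity}). The inequality shows that $e$ or $A^Te$ eventually becomes small, and it bounds the norm of the iterates until then. The identity bounds the radius for solvable systems and estimates $\Delta$ for unsolvable ones. Since the identity does not refer to the algorithm, the estimate $|e^Tb-\Delta^2|\leq\|A^Te\|\|x_*\|$ applies equally to the output of any other least-squares solver.

\end{document}
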